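# SIMULTANEOUS APPROXIMATION AND THE CONVEXITY OF CHEBYSHEV SETS

Claude

*Autonomous unpublished manuscript*

Suppose that $K$ is a separable Chebyshev set in a uniformly smooth Banach space. With $\max\{\|f-h\|,\|g-h\|\}$ as the error, we prove that $K$ is convex if and only if every pair $f,g$ has a best simultaneous approximation from $K$. Hence, for $1<p<\infty$, the subsets of $L_p[0,1]$ from which every pair has exactly one best simultaneous approximation are the nonempty closed convex sets. In infinite-dimensional Hilbert space we determine all the monotone norms on $\mathbb R^n$ for which unique simultaneous approximation of $n$ elements forces convexity. The weighted Euclidean norms, for which the recently constructed nonconvex Chebyshev sets are counterexamples, are the only exceptions.

## 1. INTRODUCTION

When several functions are to be represented by one member $h$ of a class $K$, their distances from $h$ must be combined by means of a second norm. For a pair $f,g$ in $L_p$, Huotari and Sahab [8] single out three such vectorial norms,
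$$\big(\|f-h\|_p^p+\|g-h\|_p^p\big)^{1/p},\qquad \|f-h\|_p+\|g-h\|_p,\qquad \max\{\|f-h\|_p,\|g-h\|_p\},$$
and work with the last. Their continuity theorem [8, Theorem 1] supposes that $K$ is compact and that each pair has exactly one best simultaneous approximation. Their later sections take $K$ closed and convex, which for $1<p<\infty$ guarantees existence and uniqueness [7]. We ask whether any other set does so.

For one function this is the problem of the convexity of Chebyshev sets, surveyed in [6, 11]. A Chebyshev set in Hilbert space is convex if it is weakly closed (Klee [9]), if it is approximatively compact (Efimov and Stechkin [3]), or if its nonempty intersections with closed half-spaces admit best approximations (Asplund [1]). Some extra hypothesis is needed, because every infinite-dimensional real Hilbert space has now been shown to contain a nonconvex Chebyshev set [12].

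For several functions the closest earlier work is that of Borodin [2], who used the sum of the $n$ distances. He proved that unique simultaneous approximation forces convexity in uniformly convex Banach spaces when $n$ is even, and in smooth uniformly convex Banach spaces when $n\ge3$ is odd. The present paper treats the maximum of the distances, which is the measure used for Chebyshev centres. In Hilbert space it treats every vectorial norm. No compactness or continuity is assumed.

The following notation is used throughout. All spaces are real, and $K$ is a nonempty subset of a Banach space $X$. A norm $\Phi$ on $\mathbb R^n$ is *monotone* if $\Phi(a)\le\Phi(b)$ whenever $|a_i|\le|b_i|$ for all $i$. For $z=(f_1,\dots,f_n)\in X^n$ let
$$d(z;h)=\Phi(\|f_1-h\|,\dots,\|f_n-h\|),\qquad d(z;K)=\inf_{h\in K}d(z;h).$$
A sequence $\{h_k\}\subset K$ is *minimising* for $z$ if $d(z;h_k)\to d(z;K)$. A point of $K$ at which the infimum is attained is a *best simultaneous approximation* ($\Phi$-b.s.a.) to $z$. When $n=1$ we call it a b.a. When $n=2$ and $\Phi$ is the maximum norm we call it simply a b.s.a. The set $K$ is *Chebyshev* if every point has exactly one b.a.; such a set is closed.

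Our first result asks only for existence, not uniqueness, of approximations to pairs.

**THEOREM 1.** *Let $K$ be a separable Chebyshev set in a uniformly smooth Banach space. Then $K$ is convex if and only if every pair has a b.s.a. from $K$.*

Weakly closed sets satisfy the condition, so for separable sets this contains Klee's theorem. The proof is local (Theorem 6), and in Hilbert space separability can be omitted (Corollary 9).

With the sum of two distances, even a line can contain many best approximations to a pair. To allow for this, call $z$ *proper* if $d(z;K)>d(z;X)$. As Borodin does for the sum, we say that $K$ is *$\Phi$-Chebyshev* if every $z\in X^n$ has a $\Phi$-b.s.a. and every proper $z$ has only one. Taking $f_1=\dots=f_n$ shows that such a set is Chebyshev. We call $\Phi$ *weighted Euclidean* if $\Phi(a)^2=\sum\lambda_ia_i^2$ with all $\lambda_i>0$.

**THEOREM 2.** *Let $H$ be a Hilbert space and let $\Phi$ be a monotone norm on $\mathbb R^n$.*

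*(a) If $\Phi$ is not weighted Euclidean, the $\Phi$-Chebyshev subsets of $H$ are exactly the nonempty closed convex sets.*

*(b) If $\Phi$ is weighted Euclidean, they are exactly the Chebyshev sets. By [12], they then include nonconvex sets whenever $H$ is infinite-dimensional.*

Part (b) is the familiar reduction to the mean. If $\lambda=\sum\lambda_i$ and $\bar f=\lambda^{-1}\sum\lambda_if_i$, then $d(z;h)^2-\lambda\|\bar f-h\|^2$ does not depend on $h$. Thus a nonconvex set can occur only when the simultaneous problem reduces to the approximation of one element.

## 2. SIMULTANEOUS APPROXIMATION IN UNIFORMLY SMOOTH SPACES

Throughout this section $X$ is uniformly smooth, $K$ is closed, and $d(x)$ is the distance from $x$ to $K$. We write $B(x,r)$ for the closed ball. For $x\ne0$ let $J(x)$ be the functional of norm one with $J(x)x=\|x\|$. Recall that $X$ is reflexive, that $J$ is uniformly continuous on sets bounded away from $0$, and that
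$$\|x\|+J(x)v\ \le\ \|x+v\|\ \le\ \|x\|+J(x)v+\|v\|\,\omega\big(\|v\|/\|x\|\big),\tag{i}$$
where $\omega$ is continuous and nondecreasing and $\omega(0)=0$. (One may take $\omega(t)=2\rho(t)/t$, with $\rho$ the modulus of smoothness.)

We use Ekeland's principle [4] in the following form. Given a closed ball $B$, a starting point $y_0\in B$ and $\eta>0$, there is $y\in B$ such that
$$d(y)\ge d(y_0)+\eta\|y-y_0\|,\qquad d(y')\le d(y)+\eta\|y'-y\|\quad(y'\in B).\tag{ii}$$

Let $U$ be an open subset of $X\setminus K$. In Lemmas 3–5 we assume:

**(H)** *Every $x\in U$ has exactly one b.a., $Px$, and the pair $x,y$ has a b.s.a. for all $y$ sufficiently near $x$.*

For $x\in U$ put $w(x)=(x-Px)/d(x)$ and $\nu(x)=J(x-Px)$. Pairs enter the argument only through the next lemma.

**LEMMA 3.** *If $x\in U$ and $\{h_k\}$ is minimising for $x$, then every weak limit of a subsequence of $\{J(x-h_k)\}$ has the form $\tau\nu(x)$ with $0\le\tau\le1$.*

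PROOF: We may assume that $J(x-h_k)\to\xi\ne0$ weakly. Suppose $\xi v<0$. By (i), for every sufficiently small $t>0$,
$$\|x+tv-h_k\|\le\|x-h_k\|\quad\text{for all large }k.$$
Hence a b.s.a. $h$ to the pair $x,\ x+tv$ is within distance $d(x)$ of both points. This forces $h=Px$, so $\|x+tv-Px\|\le\|x-Px\|$. By (i), $\nu(x)v\le0$.

Thus $\nu(x)\le0$ on the open half-space $\{\xi<0\}$, and $\xi$ is a positive multiple of $\nu(x)$. Finally, $\|\xi\|\le1$. ∎

Let $\theta(x)$ be the infimum of the numbers $\tau$ arising in Lemma 3. The constant sequence $Px$ gives $\tau=1$, so $0\le\theta(x)\le1$.

**LEMMA 4.** *Let $x\in U$.*

*(a) For $\tau\in\{\theta(x),1\}$ and $y\in X$,*
$$d(y)\le d(x)+\tau\,\nu(x)(y-x)+\|y-x\|\,\omega\big(\|y-x\|/d(x)\big).$$

*(b) For $v\in X$,*
$$\lim_{t\downarrow0}\frac{d(x+tv)-d(x)}t=\min\{\theta(x)\nu(x)v,\ \nu(x)v\}.$$

*(c) The function $\theta$ is lower semicontinuous on $U$.*

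*(d) For $e\in X$, the set $\{y\in U:\nu(y)e\ge1/2\}$ is closed in $U$.*

PROOF: (a) Let $\{h_k\}$ be minimising for $x$, with $J(x-h_k)\to\tau\nu(x)$ weakly. Apply (i) to the right side of $d(y)\le\|(x-h_k)+(y-x)\|$ and let $k\to\infty$. This proves the inequality for every such $\tau$, and hence for their infimum.

(b) The upper bound follows from (a). If $t_k\downarrow0$, then $h_k=P(x+t_kv)$ is minimising for $x$, and (i) gives
$$d(x+t_kv)\ge d(x)+t_kJ(x-h_k)v.$$
The lower bound now follows from Lemma 3 and weak compactness.

(c) Let $x_k\to x$ and $t>0$. By (a),
$$\theta(x_k)\ge\frac{d(x_k+tw(x))-d(x_k)}t-\omega\big(t/d(x_k)\big).$$
Let $k\to\infty$, then let $t\downarrow0$ and use (b).

(d) Let $x_k\to x$ and $\nu(x_k)e\ge1/2$. The sequence $\{Px_k\}$ is minimising for $x$, and $\|\nu(x_k)-J(x-Px_k)\|\to0$. By Lemma 3, $\tau\nu(x)e\ge1/2$ for some $\tau\in[0,1]$. Hence $\nu(x)e\ge1/2$. ∎

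We wish to prove that $\theta=1$. We first exclude the intermediate values.

**LEMMA 5.** *If $x\in U$ and $\theta(x)>0$, then $\theta(x)=1$.*

PROOF: For small $t>0$, Lemma 4(b) gives $d(x+tw(x))>d(x)$. Apply (ii) on $B(x,t)\subset U$, with $y_0=x+tw(x)$ and $\eta=t$. The resulting point $y$ has $d(y)>d(x)$, so $y\ne x$. Put
$$b=\frac{y-x}{\|y-x\|},\qquad v=w(y)-b.$$
By the triangle inequality, $y+sv\in B(x,t)$ for $0\le s\le\|y-x\|$. Since $\nu(y)v=1-\nu(y)b\ge0$, Lemma 4(b) and (ii) give
$$\theta(y)\big(1-\nu(y)b\big)\le2t.$$
By Lemma 4(c), $\theta(y)\ge\theta(x)/2$ for small $t$. Therefore $\nu(y)b\to1$ as $t\downarrow0$.

Now use Lemma 4(a) at $y$ with $\tau=1$, and at $x$ with $\tau=\theta(x)$. We obtain
$$\nu(y)b-o(1)\ \le\ \frac{d(y)-d(x)}{\|y-x\|}\ \le\ \theta(x)+o(1).$$
Letting $t\downarrow0$ proves the lemma. ∎

**THEOREM 6.** *Suppose that $X$ is separable and uniformly smooth and that (H) holds. Then $\theta=1$ on $U$, so $d$ has the Gâteaux derivative $\nu(x)$ at each $x\in U$. If $X$ is also uniformly convex, every minimising sequence for $x\in U$ converges to $Px$, and $P$ is continuous on $U$.*

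PROOF: By Lemma 4(c), the set $Z=\{x\in U:\theta(x)=0\}$ is closed in $U$. Suppose it is nonempty. Let $\{e_j\}$ be dense in the unit sphere. The relatively closed sets $\{y\in Z:\nu(y)e_j\ge1/2\}$ cover $Z$. By Baire's theorem there are $x\in Z$ and a unit vector $e$ such that
$$\nu(y)e\ge1/2\quad\text{for all }y\in Z\text{ in a neighbourhood of }x.\tag{iii}$$

As $t\downarrow0$, Lemma 4(a) and (b) give
$$\sup_{B(x,2t)}d\le d(x)+o(t),\qquad d(x+te)=d(x)+o(t).$$
Apply (ii) on $B(x,2t)$, with $y_0=x+te$ and $\eta=1/2$. The resulting point $y$ satisfies $\|y-x-te\|=o(t)$, so for small $t$ it is interior to the ball. Lemma 4(b), with $v=w(y)$, then shows that $\theta(y)\le1/2$. By Lemma 5, $y\in Z$. Now (iii) and Lemma 4(a) yield
$$d(x)\le d(y)+\nu(y)(x-y)+o(t)\le d(x)-t/2+o(t),$$
which is impossible. Thus $Z$ is empty, and $\theta=1$ by Lemma 5.

If $\{h_k\}$ is minimising for $x\in U$, it follows that $J(x-h_k)w(x)\to1$. Hence
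$$\left\|\frac{x-h_k}{\|x-h_k\|}+w(x)\right\|\to2,$$
and uniform convexity gives $h_k\to Px$. This applies in particular to $h_k=Px_k$ when $x_k\to x$. ∎

The passage from Theorem 6 to convexity is due to Vlasov (see [11]). It is short in our setting, so we include it.

PROOF OF THEOREM 1: If $K$ is convex, every pair has a b.s.a., by reflexivity and weak lower semicontinuity.

Conversely, suppose that every pair has one. Replacing $X$ by the closed span of $K$, we may assume that $X$ is separable. Theorem 6 then applies with $U=X\setminus K$.

If the closed set $K$ is not convex, there are $a,b\in K$ whose midpoint $x$ has $r=d(x)>0$. For $R>r$ apply (ii) on $B(x,R)$, with $y_0=x$ and $\eta=1-r/(2R)$. The resulting point $y$ lies outside $K$, so $d$ has a derivative of norm one at $y$. Since $\eta<1$, the point $y$ cannot be interior to the ball. Thus $\|y-x\|=R$ and $d(y)\ge R+r/2$. By (i),
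$$2R+r\le\|y-a\|+\|y-b\|\le2R+\|a-b\|\,\omega\big(\|a-b\|/(2R)\big).$$
This is false for large $R$. ∎

## 3. SIMULTANEOUS APPROXIMATION IN HILBERT SPACE

In this section $X=H$ is an arbitrary Hilbert space and $\Phi$ is a monotone norm on $\mathbb R^n$. We give $H^n$ the complete norm $\Phi(\|f_1\|,\dots,\|f_n\|)$ and write $\hat h=(h,\dots,h)$. Then $d(z;h)$ is the norm of $z-\hat h$. It is convex in $h$, and $d(z;K)$ is 1-Lipschitz in $z$.

The first lemma replaces uniform convexity, which $H^n$ may lack. Part (b) is a version of an estimate of Stechkin [10].

**LEMMA 7.** *(a) If $d(z;\cdot)$ is constant on a nondegenerate segment, its value there is $d(z;H)$.*

*(b) Given $c,C,\varepsilon>0$, there is $\eta>0$ with the following property. If*
$$d(z;H)+c\le R\le C,\quad d(z;h)\le R+\eta,\quad d(z;h')\ge R,\quad\|h-h'\|\ge\varepsilon,$$
*then, for $0<t\le1/2$,*
$$d\big((1-t)z+t\hat h;\,h'\big)>(1-t)(R+t\eta).$$

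PROOF: (a) A supporting functional of $\Phi$ provides $\alpha_i\ge0$ such that $L(h)=\sum\alpha_i\|f_i-h\|$ satisfies $L\le d(z;\cdot)$, with equality at the midpoint of the segment. Being convex, $L$ is constant on the segment. The distance from a point off a line is strictly convex along that line, so every $f_i$ with $\alpha_i>0$ lies on the line through the segment. The constant is the minimum of $L$ on this line, and orthogonal projection onto the line does not increase $L$. So the constant is a lower bound for $d(z;\cdot)$ on $H$.

(b) We first find $\eta$ such that, for $z$ and $R$ as stated,
$$d(z;h),\,d(z;k)\le R+\eta\ \text{ and }\ \|h-k\|\ge\varepsilon\quad\Longrightarrow\quad d\big(z;(h+k)/2\big)\le R-\eta.\tag{iv}$$
If there were none, take counterexamples with $\eta\to0$. Each configuration $f_1,\dots,f_n,h,k$ can be placed isometrically in $\mathbb R^{n+1}$ with $h=0$. This does not change $d(z;H)$, which may be computed in the affine hull of the $f_i$. The configurations are bounded, so a subsequence converges, together with $R$. In the limit $d(z;\cdot)$ equals $R\ge d(z;\mathbb R^{n+1})+c$ on a nondegenerate segment, contrary to (a).

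Suppose the conclusion of (b) fails, and put $k=(h'-th)/(1-t)$. Then $d(z;k)\le R+t\eta$ and $\|h-k\|\ge\varepsilon$. Since $h'=2t\,(h+k)/2+(1-2t)k$, (iv) gives
$$d(z;h')\le2t(R-\eta)+(1-2t)(R+t\eta)<R,$$
contrary to hypothesis. ∎

The next lemma adapts Vlasov's theorem on the connectedness of Chebyshev sets in uniformly convex spaces (see [11]).

**LEMMA 8.** *Let $K$ be $\Phi$-Chebyshev, let $z^0$ be proper, and let $\|e\|=1$. The numbers $\lim\langle h_k,e\rangle$ obtained from minimising sequences for $z^0$ form an interval.*

PROOF: Suppose that such limits occur on both sides of $s$, but that $s$ is not one of them. There is then $\delta>0$ such that $d(z^0;h)\ge d(z^0;K)+\delta$ whenever $h\in K$ and $|\langle h,e\rangle-s|<\delta$. Put
$$K_1=\{h\in K:\langle h,e\rangle\le s-\delta\},\qquad K_2=\{h\in K:\langle h,e\rangle\ge s+\delta\},$$
and let $d_i=d(\cdot\,;K_i)$. Then $d_1(z^0)=d_2(z^0)=d(z^0;K)$. Choose $c,C>0$ and an open ball $V$ about $z^0$ on which
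$$d(\cdot\,;K)=\min\{d_1,d_2\},\qquad d(\cdot\,;H)+c\le d_i\le C.$$
The set $T=\{z\in V:d_1(z)=d_2(z)\}$ is a nonempty Baire space.

For $0<\varepsilon\le2\delta$ let $O_i(\varepsilon)$ consist of those $z$ for which, for some $R>d_i(z)$, the set $\{h\in K_i:d(z;h)<R\}$ has diameter at most $2\varepsilon$. Each $O_i(\varepsilon)$ is open. We claim that $O_i(\varepsilon)\cap T$ is dense in $T$. By symmetry take $i=2$, and let $\eta$ be as in Lemma 7(b).

Let $z\in T$. For small $t>0$ choose $h\in K_1$ with $d(z;h)<d_1(z)+t\eta$. Lemma 7(b), applied to every $h'\in K_2$, shows that $d_1<d_2$ at $(1-t)z+t\hat h$. Thus there are points $u\in V$ arbitrarily near $z$ with
$$\gamma=d_2(u)-d_1(u)>0,$$
and $\gamma\to0$ as $u\to z$.

Take such a $u$ with $t_1=2\gamma/\eta\le1/2$, and let $t_0=\gamma/(2C+2\eta)$. Choose $h\in K_2$ with $d(u;h)<d_2(u)+t_0\eta$, and put $u_t=(1-t)u+t\hat h$. Since $d(u;h)<d_1(u)+t_1\eta$, Lemma 7(b) with $R=d_1(u)$ gives $d_1(u_{t_1})>d_2(u_{t_1})$. Hence $d_1(u_\tau)=d_2(u_\tau)$ for some $\tau\in(0,t_1)$.

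The distance from $u$ to $u_\tau$ is at most $\tau(C+\eta)$, and $d_2-d_1$ is 2-Lipschitz, so $\tau\ge t_0$. Apply Lemma 7(b) once more, with $R=d_2(u)$. Every $h'\in K_2$ with $\|h'-h\|\ge\varepsilon$ satisfies
$$d(u_\tau;h')>(1-\tau)(R+\tau\eta)>d(u_\tau;h)\ge d_2(u_\tau).$$
So $u_\tau\in O_2(\varepsilon)$. Also $u_\tau\to z$ as $u\to z$, and the claim follows.

By Baire's theorem some $z\in T$ belongs to $O_1(1/m)\cap O_2(1/m)$ for all large $m$. For this $z$, minimising sequences in each of the closed sets $K_i$ are Cauchy. Hence $z$ has a $\Phi$-b.s.a. in $K_1$ and another in $K_2$. This is impossible, since $z$ is proper. ∎

PROOF OF THEOREM 2(a): A nonempty closed convex set is $\Phi$-Chebyshev, by weak lower semicontinuity and Lemma 7(a).

Now suppose that $K$ is $\Phi$-Chebyshev and not convex. For $A\in[0,\infty)^n$ define
$$G(A)=\Phi\big(\sqrt{A_1},\dots,\sqrt{A_n}\big)^2,$$
and normalise $\Phi$ so that $G(\mathbf 1)=1$, where $\mathbf 1=(1,\dots,1)$. The function $G$ is continuous, nondecreasing and homogeneous of degree one. By homogeneity it increases strictly when all coordinates increase strictly. We must prove that $G$ is linear, and we do so in five steps.

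**Step 1. Normalisation.** The theorem of Efimov and Stechkin [3] says that a Chebyshev set in $H$ is convex if each minimising sequence for each point has a convergent subsequence. So some $x\notin K$ has a minimising sequence bounded away from its b.a. After a translation and a dilation, the b.a. is $0$ and $x=e$ is a unit vector. Put
$$s(h)=\langle h,e\rangle,\qquad q(h)=\|h-e\|^2-1=\|h\|^2-2s(h).$$
Then $q>0$ on $K\setminus\{0\}$. Along a subsequence of our minimising sequence, $q\to0$ and $s\to s_0\in(0,2]$. Lemma 8, applied to $\hat e$, shows that
$$\text{for each }s\in[0,s_0]\text{ there are }h_k\in K\text{ with }s(h_k)\to s,\ q(h_k)\to0.\tag{v}$$
Decreasing $s_0$, we may assume that $s_0<1/2$.

For $a\in\mathbb R^n$ let $z_a=(a_1e,\dots,a_ne)$, and define $\Gamma(a,s)\in\mathbb R^n$ by
$$\Gamma_i(a,s)=a_i^2+2(1-a_i)s=(a_i-s)^2+2s-s^2.$$
Expanding $\|a_ie-h\|^2$ gives
$$d(z_a;h)^2=G\big(\Gamma(a,s(h))+q(h)\mathbf 1\big).\tag{vi}$$

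**Step 2. Segments on which $G$ is constant.** Let $D$ be the set of $a\in(0,\infty)^n$ for which $0$ is a $\Phi$-b.s.a. to $z_a$. It is closed in $(0,\infty)^n$. It contains $(0,1]^n$, because $0$ is a b.a. to each point of the segment $[0,e]$. By (v) and (vi) it does not meet $(1,\infty)^n$.

Let $a\in(0,\infty)^n\setminus D$ and let $h$ be a $\Phi$-b.s.a. to $z_a$. If $s(h)\le0$, then $\|a_ie-h\|\ge a_i$ for every $i$, which would put $a$ in $D$. If $0<s(h)\le s_0$, then $q(h)>0$, and (v) and (vi) would give a better approximation. Therefore $s(h)>s_0$.

Now let $a$ be a boundary point of $D$ in $(0,\infty)^n$. Then $0$ is a $\Phi$-b.s.a. to $z_a$, and $z_a$ is proper, since a small positive multiple of $e$ does better than $0$. Approaching $a$ from outside $D$, we obtain a minimising sequence for $z_a$ on which $s(h_k)>s_0$. By Lemma 8, each $s\in[0,s_0]$ is the limit of $s(h_k)$ along some minimising sequence for $z_a$. Since $q\ge0$ on $K$, (vi) gives $G(\Gamma(a,s))\le d(z_a;K)^2$. The reverse inequality follows from (v). Thus
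$$G(\Gamma(a,s))\text{ is constant for }0\le s\le s_0.\tag{vii}$$

Fix $A\in(0,\infty)^n$. For small $s\in(0,s_0)$ consider the path
$$a_i(t)=s+\sqrt{tA_i-2s+s^2},\qquad \frac1{4\max_iA_i}\le t\le\frac4{\min_iA_i}.$$
It runs from $(0,1]^n$ to $(1,\infty)^n$, so it contains a boundary point $a=a(t)$ of $D$. For this point,
$$\Gamma(a,s+\tau)=tA+2\tau(\mathbf 1-a),\qquad a=s\mathbf 1+\sqrt t\,\sigma(c),$$
where
$$c=(2s-s^2)/t,\qquad\sigma(c)=\big(\sqrt{A_1-c},\dots,\sqrt{A_n-c}\big).$$
Let $s\downarrow0$ and use (vii) and homogeneity. We conclude:

**(∗)** *For each $A\in(0,\infty)^n$ there are positive numbers $c_k\to0$ and vectors $v_k\in\sigma(c_k)+\mathbb R\mathbf 1$ such that, for each $k$, $G(A+\tau v_k)=G(A)$ for all real $\tau$ near $0$.*

**Step 3. $G$ is convex.** The function $G$ is the maximum of $(\sum\alpha_i\sqrt{A_i})^2$ over $\alpha$ in the dual unit ball of $\Phi$. Hence, locally in $(0,\infty)^n$, it becomes convex after the addition of a quadratic. We may therefore use the second-order theory of convex functions, including Alexandrov's theorem [5, Sections 6.3 and 6.4]. The distributional Hessian of $G$ is a measure with positive semidefinite singular part. If $Q$ is the density of its absolutely continuous part, then for almost every $A$,
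$$G(A+v)=G(A)+\lambda\cdot v+\tfrac12v^TQv+o(|v|^2).$$
It is enough to show that $Q=0$ at each such $A$ whose coordinates are distinct.

Here $\lambda\ge0$ and $\lambda\cdot A=G(A)>0$. Let $\Pi$ be the projection onto $\lambda^\perp$ along $\mathbf 1$, and let $M=\Pi^TQ\Pi$. By (∗), $\lambda\cdot v_k=0$ and $v_k^TQv_k=0$. Thus $v_k=\Pi\sigma(c_k)$, and
$$\sum_{i,j}M_{ij}\,\sigma_i(c)\sigma_j(c)=0$$
for $c=c_k$. By analyticity this holds for all complex $c$ near $0$.

Continuation along a loop which encircles $A_i$, and no other $A_j$, changes the sign of $\sigma_i$ alone. So the identity persists when each $\sigma_i$ is multiplied by an arbitrary sign $\epsilon_i$. Multiplying by $\epsilon_i\epsilon_j$ and averaging over the signs gives $M_{ij}=0$ for $i\ne j$. Since $M\mathbf 1=0$, we have $M=0$.

Consequently $G(A+v)=G(A)+o(|v|^2)$ for $v\in\lambda^\perp$. By homogeneity,
$$G(A+\tau A+v)=(1+\tau)G(A)+o(|v|^2)\qquad(v\in\lambda^\perp,\ |\tau|\le1/2).$$
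As $A$ and $\lambda^\perp$ span $\mathbb R^n$, it follows that $Q=0$.

**Step 4. $G$ is piecewise linear.** Let $A\in(0,\infty)^n$ be any point with distinct coordinates, and let $\lambda$ be a subgradient of $G$ at $A$. By homogeneity, the convex function $B\mapsto G(B)-\lambda\cdot B$ is nonnegative and vanishes on the ray through $A$. By (∗), $\lambda\cdot v_k=0$, and this function also vanishes on a segment centred at $A$ in each direction $v_k$.

The vectors $\sigma(c_k)$ span $\mathbb R^n$. Indeed, if $\mu\cdot\sigma(c_k)=0$ for all $k$, the same changes of sign give $\mu=0$. So the $v_k$ span a space of dimension at least $n-1$, which must be $\lambda^\perp$. By convexity, $G(B)=\lambda\cdot B$ in a neighbourhood of $A$.

It follows that $G$ is linear on each of the connected cones
$$0<A_{\pi(1)}<\dots<A_{\pi(n)},\qquad\pi\text{ a permutation}.$$
The closure of each cone contains $\mathbf 1$. Thus each of the corresponding coefficient vectors $\lambda$ satisfies $\lambda\cdot\mathbf 1=1$, and $G(B)\ge\lambda\cdot B$ on $[0,\infty)^n$.

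**Step 5. The pieces coincide.** Suppose that two of these vectors satisfy $\lambda_j\ne\lambda_j'$ for some $j$. Choose $\beta\ne1/2$ strictly between $\lambda_j$ and $\lambda'_j$, and let the real numbers $a,b$ solve
$$\beta a+(1-\beta)b=1,\qquad a+b=2s_0.$$
Since $s_0\ne1$, we have $a\ne b$. Let $z$ have $ae$ in place $j$ and $be$ in all other places, and put $m=\beta a^2+(1-\beta)b^2$. For some $\epsilon>0$ and every $h$,
$$\begin{aligned}d(z;h)^2&\ge\beta\|ae-h\|^2+(1-\beta)\|be-h\|^2+\epsilon\,\big|\|ae-h\|^2-\|be-h\|^2\big|\\&=m+q(h)+2\epsilon\,|a-b|\,|s(h)-s_0|.\end{aligned}\tag{viii}$$
Along the sequence in (v) with $s=s_0$, both squared distances tend to $m$. Hence $d(z;K)^2=m$. By (viii), a $\Phi$-b.s.a. $h$ to $z$ must have $q(h)=0$ and $s(h)=s_0$. The first condition forces $h=0$, which contradicts the second.

Thus $G$ is linear. Its coefficients are positive because $\Phi$ is a norm, so $\Phi$ is weighted Euclidean. ∎

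**COROLLARY 9.** *A Chebyshev set in an arbitrary Hilbert space is convex if and only if every pair has a b.s.a. from it.*

PROOF: Only sufficiency needs proof. If the set is not convex, the beginning of Step 1, which uses only the Chebyshev property, gives a sequence with $q\to0$ and $s\to s_0\in(0,2]$. Take $a=s_0-2$ and $b=s_0+2$, and choose $\beta\in(0,1)$ with $\beta a+(1-\beta)b=1$. For the maximum norm, (viii) holds with $\epsilon=\min\{\beta,1-\beta\}$. As in Step 5, the pair $ae,be$ has no b.s.a. ∎

## 4. SIMULTANEOUS $L_p$-APPROXIMATION, $p\in[1,\infty]$

We return to the setting of [8], with $X=L_p[0,1]$ and the maximum of two distances. When $f,g$ have exactly one b.s.a. from $K$, we denote it by $S(f,g)$.

**COROLLARY 10.** *Let $1<p<\infty$. Then $S(f,g)$ is defined for all $f,g\in L_p[0,1]$ if and only if $K$ is closed and convex. In that case $S$ is continuous.*

PROOF: If $S$ is everywhere defined, then $K$ is Chebyshev and Theorem 1 applies.

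Conversely, let $K$ be closed and convex, let $h$ be a b.s.a. to $f,g$, and let $\{h_k\}$ be minimising. If $\|h_k-h\|\ge\varepsilon$ along a subsequence, uniform convexity makes $(h+h_k)/2$ better than $h$ for large $k$. So $h_k\to h$. This gives uniqueness. It also gives continuity, because $\{S(f_k,g_k)\}$ is minimising for $f,g$ when $f_k\to f$ and $g_k\to g$. ∎

For these spaces, therefore, the compactness hypothesis in [8, Theorem 1] can be deleted. The characterisation fails at both ends of the range of $p$.

**EXAMPLE 11.** In $L_1[0,1]$, $S$ is everywhere defined only when $K$ is a singleton. Suppose that $m+k$ and $m-k$ belong to $K$, with $k\ne0$. Choose a measurable function $\epsilon$ with values $\pm1$ and $\int\epsilon|k|=0$, and put $f=m+\epsilon k$ and $g=m-\epsilon k$. Each of $m\pm k$ is at distance $\|k\|_1=\|f-g\|_1/2$ from both $f$ and $g$. So each is a b.s.a.

**EXAMPLE 12.** In $L_\infty[0,1]$, let $K$ be the nonconvex arc formed by
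$$h_t=t\chi_{[0,1/2]}+t^2\chi_{(1/2,1]},\qquad0\le t\le1.$$
For any pair, the error of $h_t$ has the form $\max\{|t-a|+\alpha,\ |t^2-b|+\beta\}$. This function is continuous, and its value inside any interval is strictly less than the larger of its values at the endpoints. So it has exactly one minimiser, and $S$ is everywhere defined.

In Theorem 1 the maximum cannot be replaced by the sum.

**EXAMPLE 13.** Let $K$ be a nonconvex Chebyshev set in $L_2[0,1]$, as provided by [12]. By Theorem 1, some pair has no b.s.a. from $K$. Nevertheless $\|f-h\|+\|g-h\|$ always attains its infimum on $K$. To see this, take a minimising sequence along which the two distances tend to $a$ and $b$. If $ab=0$, the sequence converges. Otherwise
$$2\|f-h\|+2\|g-h\|\le a+b+\frac{\|f-h\|^2}a+\frac{\|g-h\|^2}b.$$
The right side is least on $K$ at the b.a. to $(bf+ag)/(a+b)$, and its value there is at most $2(a+b)$.

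Two questions are not settled here. We do not know whether Theorem 1 holds for nonseparable sets outside Hilbert space. Nor do we know whether, for $1<p<\infty$ and $p\ne2$, unique simultaneous approximation in the first of the three vectorial norms forces convexity in $L_p$.
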